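\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{problem}{Problem}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\epsilon}{\varepsilon}

\title{Two-Population Portfolio Games with Poisson Common Noise: a Sharp Interaction Bound and Factor Models with Two-Sided Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

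\begin{document}
\maketitle

\begin{abstract}
This paper concerns the relative performance game of Li, Liang and Yu, in which one population of exponential investors bears idiosyncratic jumps and another bears common jumps. Their equilibrium was obtained for constant coefficients and small competition weights. We replace smallness by an explicit condition $\Gamma<1$, which does not involve the horizon, drifts, risk aversions or jump intensities. Under this condition, with bounded nondegenerate coefficients, exactly one mean field equilibrium (MFE) exists among bounded adapted strategies. The coefficients may be measurable functions of a common diffusion factor with additive noise, provided that the assets jump in both directions, or that they jump downwards, the weights are nonnegative and short selling is forbidden. If the coefficients are also equicontinuous in the type, large sampled games have, with high probability, a unique bounded Nash equilibrium, which approaches the MFE at the optimal rate $\min(N_1,N_2)^{-1/2}$. The threshold is sharp. In the original model with downward jumps, positive drifts and common volatilities, and nonnegative weights of sum uniformly below one, there is exactly one constant MFE if $\Gamma\leq1$, and there are exactly two if $\Gamma>1$.
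\end{abstract}

\section{Introduction}

Mean field game (MFG) theory goes back to Lasry and Lions \cite{LL} and Huang et al. \cite{HMC}. It replaces a game among many agents by a control problem together with a consistency condition. With common noise the consistency condition is itself random, and it is often solved only for weak interaction or a short horizon.

Portfolio choice under relative performance shows this difficulty clearly. Espinosa and Touzi \cite{ET} treated finitely many exponential investors. Lacker and Zariphopoulou \cite{LZ} found explicit constant equilibria when each agent trades her own asset. With random coefficients one obtains a system of quadratic backward SDEs (BSDEs), and Frei and dos Reis \cite{FdR} showed that equilibria can then fail to exist. Fu et al. \cite{FSZ} and Fu and Zhou \cite{FZ} solved MFGs with individual assets and random coefficients under weak interaction. Hu and Zariphopoulou \cite{HZ} obtained explicit equilibria in a market shared by all agents. General solvability results for quadratic systems and mean field BSDEs can be found in \cite{XZ,FHT,HSZ,JLS}.

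Jump risk has been brought into these games in several ways. Bo et al. \cite{BWY} and Jiang et al. \cite{JLWZ} constructed deterministic equilibria for power utility. Bank and Sedrakjan \cite{BS} proved existence when investors receive signals about impending jumps. Becherer and Hesse \cite{BH} obtained existence and uniqueness without small weights when random measures drive the liabilities and all agents trade the same continuous assets. Our starting point is Li, Liang and Yu \cite{LLY}. There the individual assets themselves jump, independently in population 1 and simultaneously in population 2. For constant coefficients and small weights, \cite[Theorems 3, 4, 8 and 9]{LLY} give a mean field equilibrium (MFE) that is unique among deterministic strategies, a Nash equilibrium of the finite game, and convergence without a rate.

We improve these results by means of an explicit number $\Gamma$, defined in \eqref{eq:Gamma} from the competition weights, volatilities and jump coefficients. The coefficients are bounded and nondegenerate (Assumption \ref{A1}). We consider three markets (Assumption \ref{A2}):
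\begin{enumerate}[label=(\alph*)]
\item deterministic coefficients and any bounded jumps of finite activity, which includes the model of \cite{LLY};
\item coefficients driven by a common diffusion factor, with jumps in both directions;
\item coefficients driven by such a factor, with downward jumps, no short selling and nonnegative competition within population 2.
\end{enumerate}
In each of them, $\Gamma<1$ gives existence of an MFE for every horizon and uniqueness among all bounded adapted profiles (Theorem \ref{thm:MFG}). With equicontinuity in the type, the same holds with high probability for large finite games, and we find the optimal convergence rate (Theorems \ref{thm:Nash} and \ref{thm:rate}). Under natural sign conditions, and for weights of sum uniformly below one, Theorem \ref{thm:count} counts the constant equilibria of the original model exactly. It shows that the threshold $1$ cannot be raised in (a) or (b). For the numerical parameters of \cite{LLY}, drawn independently, $\Gamma<1$ holds whenever the absolute weights have sum uniformly below one.

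The main observation behind the factor results is that jumps regularize the game. In a diffusion market, the optimal position is linear in the hedging demand, and the agents' equations are coupled quadratically. If every permitted position can lose at a jump, the equilibrium position grows only logarithmically in the hedging demand. Common jumps also create a difficulty: population 1 cannot hedge them, and pays a cost exponential in the positions of population 2. We overcome this by bounding the two populations on different scales, using a gradient estimate with polynomial constants.

The reduction to three aggregate exposures comes from \cite{LLY}, following \cite{LZ}. The optimality criterion is the usual martingale measure argument for exponential utility \cite{six}. The gradient estimate combines the formula of Elworthy and Li \cite{EL} with an entropy bound, as in Arnaudon et al. \cite{ATW}. The number $\Gamma$ is a Collatz--Wielandt number, and the use of concavity to count fixed points is in the tradition of Krasnosel'skii \cite{Kr}. We make no claim about unbounded equilibria, or about factor models that combine one-sided jumps with unrestricted short selling.

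Section \ref{sec:MFG} sets up and solves the MFG. Section \ref{sec:N} treats the game with $N_1+N_2$ players, and Section \ref{sec:rate} compares the two equilibria. Section \ref{sec:disc} proves sharpness and evaluates $\Gamma$ in examples.

\section{Problem Formulation}\label{sec:MFG}

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion with first coordinate $W^0$, and let $W$ be a scalar Brownian motion. For $p=1,2$, let $\cN^p$ be a Poisson random measure with compensator $\ud t\,\nu_p(\ud j)$, where $\nu_p$ is a finite measure on $[-1,1]\setminus\{0\}$. These four noises are independent. Put
$$
J^p_t=\int_0^t\!\!\int j\,\tilde\cN^p(\ud r,\ud j),\qquad \Lambda_p(\theta)=\int(e^{\theta j}-1-\theta j)\,\nu_p(\ud j).
$$
The function $\Lambda_p$ is smooth, convex and nonnegative, and $\Lambda_p(0)=\Lambda_p'(0)=0$. All the noises generate the augmented filtration $(\F_t)$, and the common noise $(B,\cN^2)$ generates $(\F^0_t)$. The factor solves
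$$
\ud S_t=b(S_t)\ud t+\ud B_t,\qquad S_0\in\R^d,
$$
where $b$ is smooth and its derivatives of every positive order are bounded. Ornstein--Uhlenbeck factors are included.

The types of population $p$ form a compact metric space $\cZ_p$ with probability measure $m_p$, and $\cZ$ is the disjoint union of $\cZ_1$ and $\cZ_2$. A type $\zeta$ has initial wealth $\xi(\zeta)$, risk aversion $\delta(\zeta)$ and competition weights $\lambda_1(\zeta),\lambda_2(\zeta)$. The coefficients $\mu,\sigma,\sigma^0,\gamma$ are functions of $(t,s,\zeta)\in[0,T]\times\R^d\times\cZ$. In stochastic equations they are evaluated at $s=S_t$. An agent of population $p$ chooses positions in a set $A\subset\R$ and has wealth
\begin{equation}\label{eq:X}
\ud X^\pi_t=\pi_t\big(\mu\,\ud t+\sigma\,\ud W_t+\sigma^0\ud W^0_t+\gamma\,\ud J^p_t\big),\qquad X^\pi_0=\xi .
\end{equation}
We write $a=\sigma^2+(\sigma^0)^2$ and $\gamma_p=\gamma1_{\cZ_p}$. The first assumption below is in force throughout.

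\begin{assumption}\label{A1}
The functions $\xi,\delta,\lambda_1,\lambda_2,\mu,\sigma,\sigma^0,\gamma$ are bounded and Borel. The functions $\delta$ and $a$ are bounded below by a positive constant, and so is $|\gamma|$ on $\cZ_2$.
\end{assumption}

\begin{assumption}\label{A2}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $A=\R$, and the coefficients do not depend on $s$.
\item $A=\R$, $\inf|\gamma|>0$, and each $\nu_p$ charges both $[-1,0)$ and $(0,1]$.
\item $A=[0,\infty)$, $\sup\gamma<0$, each $\nu_p$ charges $(0,1]$, and $\lambda_2\geq0$ on $\cZ_2$.
\end{enumerate}
\end{assumption}

The model of \cite{LLY} is case (a) with time-independent coefficients and each $\nu_p$ concentrated at $1$. The type is then the parameter vector, and $\lambda_q$ on $\cZ_p$ is their $\lambda_{p,q}$. We let every agent observe all the common noise. In case (a) the equilibrium will be deterministic, so it is also an equilibrium for the smaller filtrations of \cite{LLY}.

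\begin{definition}
A strategy $\pi$ is \emph{admissible} if it is predictable and $A$-valued, $\int_0^T\pi_t^2\ud t<\infty$ a.s., and $\E\sup_t|X^\pi_t|^2<\infty$. A \emph{bounded profile} is a jointly measurable family $(\pi^\zeta)_{\zeta\in\cZ}$ of admissible strategies that is bounded uniformly in $(\zeta,t,\omega)$.
\end{definition}

A bounded profile with wealth processes $X^\zeta$ determines the benchmark
$$
H_T=\sum_{p=1}^2\lambda_p\int\E[X_T^{\zeta'}\mid\F^0_T]\,m_p(\ud\zeta').
$$

\begin{problem}\label{P1}
Maximize $\E\big[-\frac1\delta e^{-\delta(X^{\pi'}_T-H_T)}\big]$ over all admissible $\pi'$.
\end{problem}

\begin{definition}
A \emph{bounded MFE} is a bounded profile such that, for almost every type $\zeta$, the strategy $\pi^\zeta$ solves Problem \ref{P1} for the benchmark of that profile. Profiles that agree for almost every $(\zeta,t,\omega)$ are identified.
\end{definition}

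Deviations are not required to be bounded. Below, $C$ is a constant that may change from line to line. It depends only on the data unless we say otherwise.

\subsection{Aggregate exposures and the interaction index}

For a function $f$ of the type, set
$$
\langle f\rangle=\Big(\int\sigma^0f\,\ud m_1,\ \int\sigma^0f\,\ud m_2,\ \int\gamma f\,\ud m_2\Big).
$$
Conditioning \eqref{eq:X} on the common noise removes the integrals against $W$ and $J^1$. Hence $H_T$ is the terminal value of a process with $\ud H=\eta\,\ud t+u\,\ud W^0+v\,\ud J^2$ and deterministic $H_0$. Here, taking predictable versions,
\begin{equation}\label{eq:agg}
\begin{gathered}
z_t=(x_{1,t},x_{2,t},y_t)=\E[\langle\pi_t\rangle\mid\F^0_t],\qquad u=\lambda_1x_1+\lambda_2x_2,\qquad v=\lambda_2y,\\
\eta_t=\sum_{p=1}^2\lambda_p\int\E[\mu\pi_t\mid\F^0_t]\,\ud m_p .
\end{gathered}
\end{equation}
For fixed $(t,s)$ and $\alpha\in[0,\infty)^3$, define
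\begin{gather*}
\varphi(\alpha)=\max\Big\{\frac{|\sigma^0|}{a}\big(|\lambda_1|\alpha_1+|\lambda_2|\alpha_2\big),\ 1_{\cZ_2}\frac{|\lambda_2|}{|\gamma|}\alpha_3\Big\},\\
M(\alpha)=\Big(\int|\sigma^0|\varphi(\alpha)\,\ud m_1,\ \int|\sigma^0|\varphi(\alpha)\,\ud m_2,\ \int|\gamma|\varphi(\alpha)\,\ud m_2\Big).
\end{gather*}
A term carrying $1_{\cZ_2}$ is read as zero on $\cZ_1$. The two entries of the maximum are the reactions of an agent who tracks only the Brownian exposure of her benchmark, or only its jump exposure. The \emph{interaction index} is
\begin{equation}\label{eq:Gamma}
\Gamma=\sup_{(t,s)}\ \inf_{\alpha\in(0,\infty)^3}\ \max_{k=1,2,3}\frac{M_k(\alpha)}{\alpha_k}.
\end{equation}
It is finite and positively homogeneous of degree one in $(\lambda_1,\lambda_2)$.

Vectors are compared coordinatewise. We write $\one=(1,1,1)$ and $[w]=(|w_1|,|w_2|,|w_3|)$. The map $M$ is nondecreasing, positively homogeneous and subadditive, so that $[M(\alpha)-M(\alpha')]\leq M([\alpha-\alpha'])$.

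\subsection{Solution of the auxiliary problem}

We state the best response problem in a form that also covers the finite game. Let the filtration be generated by a finite-dimensional Brownian motion $\bW$, which contains $B$ and $W$, and by finitely many independent Poisson measures $\cN^q$. For $q\geq3$ these are copies of $\cN^1$, with corresponding $J^q,\nu_q,\Lambda_q$.

Fix a type in $\cZ_p$, a bounded admissible $\pi$ and a number $|\epsilon|\leq\frac12$. Let $H$ be a constant plus integrals of bounded predictable processes against $\ud t$, $\bW$ and the $J^q$. Assume that the integrands against $\ud t,W^0,J^2,W,J^1$ are $\eta,u,v,\epsilon\sigma\pi,\epsilon\gamma_1\pi$, respectively.

\begin{problem}\label{P2}
Maximize, over all admissible $\pi'$,
$$
\E\Big[-\frac1\delta\exp\big(-\delta(X_T^\pi-H_T)-\delta(1-\epsilon)(X_T^{\pi'}-X_T^\pi)\big)\Big].
$$
\end{problem}

The number $\epsilon$ is the weight of the agent in her own benchmark. Problem \ref{P1} corresponds to $\epsilon=0$. Define bounded processes $\beta,\theta_q,c$ by
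\begin{equation}\label{eq:c}
\begin{aligned}
-\delta\,\ud(X^\pi-H)&=\delta(\eta-\mu\pi)\ud t+\beta\cdot\ud\bW+\textstyle\sum_q\theta_q\,\ud J^q,\\
c&=\delta(\eta-\mu\pi)+\tfrac12|\beta|^2+\textstyle\sum_q\Lambda_q(\theta_q).
\end{aligned}
\end{equation}
Consider the linear BSDE with terminal value $\Psi_T=1$ given by
\begin{align}
\ud\Psi&=-F\,\ud t+Z\cdot\ud\bW+\sum_q\int U^q(j)\,\tilde\cN^q(\ud t,\ud j),\label{eq:BSDE}\\
F&=c\Psi+\beta\cdot Z+\sum_q\int(e^{\theta_qj}-1)U^q(j)\,\nu_q(\ud j).\label{eq:F}
\end{align}
A BSDE with jumps, Lipschitz driver and square-integrable data has a unique square-integrable solution, whose norm is controlled by the data and the Lipschitz constant \cite{TL}. This applies here.

By It\^o's formula, $\Xi=e^{-\delta(X^\pi-H)}\Psi$ and $\exp(-\delta(X^\pi-H)-\int_0^\cdot c\,\ud t)$ are local martingales. Both are martingales, because $\sup_t|X_t^\pi-H_t|$ has all exponential moments. Consequently
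\begin{equation}\label{eq:Psibd}
e^{-T\|c\|_\infty}\leq\Psi\leq e^{T\|c\|_\infty},
\end{equation}
and the $U^q$ are bounded almost everywhere. The agent's \emph{hedging term} is
\begin{equation}\label{eq:h}
h=\frac1{\Psi_-}\Big(\sigma Z^W+\sigma^0Z^{W^0}+\gamma\int je^{\theta_pj}U^p(j)\,\nu_p(\ud j)\Big).
\end{equation}
For real arguments, define
$$
g_\epsilon(\pi;u,v,h)=\delta(a-\epsilon\sigma^2)\pi-\delta\sigma^0u-\gamma\Lambda_p'(\theta)-\mu-h,\qquad
\theta=\begin{cases}-\delta(1-\epsilon)\gamma\pi,&p=1,\\ \delta(v-\gamma\pi),&p=2.\end{cases}
$$
We have $\partial_\pi g_\epsilon\geq\delta a/2$, so $g_\epsilon$ has exactly one root. Let $\Pi_\epsilon(u,v,h)$ be the projection of this root onto $A$. It is the only $\pi\in A$ such that $g_\epsilon(\pi;u,v,h)(\pi'-\pi)\geq0$ for all $\pi'\in A$.

\begin{theorem}[Verification]\label{thm:ver}
The strategy $\pi$ solves Problem \ref{P2} if and only if $\pi=\Pi_\epsilon(u,v,h)$ for almost every $(t,\omega)$.
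\end{theorem}

\begin{proof}
Let $\mathbb Q$ have density $\Xi_T/\Xi_0$, which has all moments. We have
$$
\frac{\ud\Xi}{\Xi_-}=\Big(\beta+\frac Z{\Psi_-}\Big)\cdot\ud\bW+\sum_q\int\Big(e^{\theta_qj}\Big(1+\frac{U^q}{\Psi_-}\Big)-1\Big)\tilde\cN^q(\ud t,\ud j).
$$
The entries of $\beta$ for $W$ and $W^0$ are $-\delta(1-\epsilon)\sigma\pi$ and $\delta(u-\sigma^0\pi)$. By Girsanov's theorem, the bracket in \eqref{eq:X} has $\mathbb Q$-drift $-g$, where $g=g_\epsilon(\pi;u,v,h)$.

Suppose that $\pi=\Pi_\epsilon(u,v,h)$, and let $\pi'$ be admissible. Then $X^{\pi'}-X^\pi$ is a local $\mathbb Q$-supermartingale. Its maximal function lies in $L^2(\mathbb P)\subset L^1(\mathbb Q)$, so $\E^{\mathbb Q}[X_T^{\pi'}-X_T^\pi]\leq0$. Jensen's inequality gives $\E^{\mathbb Q}\exp(-\delta(1-\epsilon)(X_T^{\pi'}-X_T^\pi))\geq1$, which is the optimality of $\pi$.

Conversely, let $\vartheta$ be $\Pi_\epsilon(u,v,h)-\pi$ truncated to $[-1,1]$. Then $\pi+\tau\vartheta$ is admissible for $0\leq\tau\leq1$, and $g\vartheta<0$ wherever $\vartheta\neq0$. The derivative of the objective at $\tau=0$ is $-(1-\epsilon)\Xi_0\E^{\mathbb Q}\int_0^Tg\vartheta\,\ud t$. If $\pi$ is optimal, this forces $\vartheta=0$ almost everywhere.
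\end{proof}

The second part of the next lemma is the regularizing effect of jumps.

\begin{lemma}\label{lem:Pi}
(i) We have $|\Pi_\epsilon(0,0,0)|\leq C$ and
$$
|\Pi_\epsilon(u,v,h)-\Pi_\epsilon(u',v',h')|\leq\frac1{1-|\epsilon|}\max\Big\{\frac{|\sigma^0|}a|u-u'|,\ 1_{\cZ_2}\frac{|v-v'|}{|\gamma|}\Big\}+C|h-h'|.
$$
(ii) In cases (b) and (c), $\ |\gamma\Pi_\epsilon(u,v,h)|\leq1_{\cZ_2}|v|+C\log(2+|u|+|h|)$.
\end{lemma}

\begin{proof}
(i) The first bound follows from $g_\epsilon(0;0,0,0)=-\mu$. Since projections are $1$-Lipschitz, it suffices to prove the second for the root. For $p=2$, implicit differentiation gives
$$
\ud\pi=\frac{\sigma^0\ud u+\gamma\Lambda_2''(\theta)\ud v+\ud h/\delta}{a-\epsilon\sigma^2+\gamma^2\Lambda_2''(\theta)}.
$$
Apart from the term in $\ud h$, this is a convex combination of $\sigma^0\ud u/(a-\epsilon\sigma^2)$ and $\ud v/\gamma$. For $p=1$ there is no term in $\ud v$, and the denominator is at least $a-\epsilon\sigma^2$. Now use $a-\epsilon\sigma^2\geq(1-|\epsilon|)a$ and integrate along a segment.

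(ii) Let $\pi=\Pi_\epsilon(u,v,h)\neq0$ and $\varsigma=-\operatorname{sign}(\gamma\pi)$. Then $\pi$ is interior to $A$, so $g_\epsilon(\pi;u,v,h)=0$. Multiplying this equation by $\operatorname{sign}\pi$ and dropping its first term, we get
$$
\varsigma\Lambda_p'(\theta)\leq C(1+|u|+|h|).
$$
In both cases $\nu_p$ charges $\{\varsigma j>0\}$; note that $\varsigma=1$ in case (c). If $\varsigma\theta\geq0$, the integrand in $\varsigma\Lambda_p'(\theta)=\int\varsigma j(e^{|\theta|\varsigma j}-1)\nu_p(\ud j)$ is nonnegative. Hence the integral is at least $c_0(e^{c_0|\theta|}-1)$ for some $c_0>0$. It follows in all cases that $\varsigma\theta\leq C\log(2+|u|+|h|)$. Finally, $\varsigma\theta\geq\delta|\gamma\pi|/2$ if $p=1$, and $\varsigma\theta\geq\delta(|\gamma\pi|-|v|)$ if $p=2$.
\end{proof}

We also need a gradient estimate for the value function. Let $P_r$ be the semigroup of $S$, and let $S^s$ be the factor started at $s$. For bounded Borel $\phi$ and $0<r\leq T$, the Bismut--Elworthy--Li formula \cite{EL} states that $P_r\phi\in C^1$ and that, for each unit vector $\mathsf n$,
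$$
\mathsf n\cdot\nabla P_r\phi(s)=\E[\phi(S^s_r)\Theta_r],\qquad\Theta_r=\frac1r\int_0^r(\nabla_sS^s_{r'}\,\mathsf n)\cdot\ud B_{r'}.
$$
As the noise is additive, $|\nabla_sS^s_r|\leq e^{T\|\nabla b\|_\infty}$. Therefore
\begin{equation}\label{eq:Bismut}
|\nabla P_r\phi|\leq Cr^{-1/2}\|\phi\|_\infty,\qquad\E e^{x|\Theta_r|}\leq2e^{Cx^2/r}\quad(x>0).
\end{equation}
For bounded Borel $F$, the function
\begin{equation}\label{eq:mild}
\Psi(t,\cdot)=1+\int_t^TP_{r-t}F(r,\cdot)\,\ud r
\end{equation}
is thus bounded and $C^1$ in $s$ with bounded gradient. From any starting point it satisfies
\begin{equation}\label{eq:Ito}
\ud\Psi(t,S_t)=-F(t,S_t)\ud t+\nabla\Psi(t,S_t)\cdot\ud B_t.
\end{equation}
Indeed, $\phi(S_r)=P_{r-t}\phi(S_t)+\int_t^r\nabla P_{r-r'}\phi(S_{r'})\cdot\ud B_{r'}$ holds for smooth $\phi$ by It\^o's formula. It extends to bounded Borel $\phi$ by a monotone class argument, and the stochastic Fubini theorem gives \eqref{eq:Ito}.

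\begin{lemma}\label{lem:grad}
Suppose that in \eqref{eq:mild} we have $|F|\leq D(|\Psi|+|\nabla\Psi|)$ with $D\geq1$. Then $e^{-DT}\leq\Psi\leq e^{DT}$ and $|\nabla\Psi|\leq CD^2\Psi$, where $C$ depends only on $b$ and $T$.
\end{lemma}

\begin{proof}
Write $F=F_0\Psi+F_1\cdot\nabla\Psi$ with Borel functions $|F_0|,|F_1|\leq D$. By \eqref{eq:Ito} and Girsanov's theorem, $\Psi(t,s)$ is the expectation of $\exp\int_t^TF_0\,\ud r$ under an equivalent measure. This proves the first claim.

Put $K=\sup|\nabla\Psi|/\Psi<\infty$ and $G=D(1+K)$, so that $|F|\leq G\Psi$. Then $e^{-Gr}\Psi(r,S_r)$ is a supermartingale. With $\tau=\min(1/G,T-t)$, it follows that
$$
P_r\Psi(t+r,\cdot)\leq e\,\Psi(t,\cdot)\qquad(0<r\leq\tau).
$$
Let $\tilde\E$ be expectation under the probability with density proportional to $\Psi(t+r,S^s_r)$. This density is at most $e^{2DT}$. Jensen's inequality and \eqref{eq:Bismut} with $x=\sqrt{Dr}$ give
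$$
\tilde\E|\Theta_r|\leq x^{-1}\log\tilde\E e^{x|\Theta_r|}\leq x^{-1}(2DT+\log2+CD)\leq C\sqrt{D/r}.
$$
Thus $|\phi|\leq\Psi(t+r,\cdot)$ implies $|\nabla P_r\phi|\leq C\sqrt{D/r}\,\Psi(t,\cdot)$. We apply this to
$$
\Psi(t,\cdot)=P_\tau\Psi(t+\tau,\cdot)+\int_0^\tau P_rF(t+r,\cdot)\,\ud r.
$$
If $\tau=T-t$, the first term is constant. Otherwise its gradient is at most $C\sqrt{DG}\,\Psi(t,\cdot)$. The gradient of the second term is at most $CG\sqrt{D\tau}\,\Psi(t,\cdot)\leq C\sqrt{DG}\,\Psi(t,\cdot)$. Hence $K\leq CD\sqrt{1+K}$, which yields $K\leq CD^2$.
\end{proof}

\subsection{Solution of the MFG}

We first solve the consistency condition for prescribed hedging terms.

\begin{lemma}\label{lem:static}
Let $\Gamma<\varrho<1$. For each $(t,s)$ there is $\alpha=\alpha(t,s)\in[1,C]^3$ with $M(\alpha)\leq\varrho\alpha$. Consequently:
\begin{enumerate}[label=(\roman*)]
\item $\int|\lambda_2|\,\ud m_2\leq\varrho$.
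\item If $\tau\geq0$ and $0\leq w\leq M(w)+\tau\one$, then $|w|\leq C\tau$.
\item For bounded Borel $h(t,s,\zeta)$, the system
$$
\pi=\Pi_0(\lambda_1x_1+\lambda_2x_2,\ \lambda_2y,\ h),\qquad(x_1,x_2,y)=\langle\pi\rangle
$$
has a unique solution $\pi[h]$, which is Borel. At each $(t,s)$,
$$
\sup_\zeta|\pi[h]|\leq C\big(1+\sup_\zeta|h|\big),\qquad\sup_\zeta|\pi[h]-\pi[h']|\leq C\sup_\zeta|h-h'|.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varrho_0=(\Gamma+\varrho)/2$. Given $(t,s)$, choose $\alpha'\in(0,\infty)^3$ with $M(\alpha')\leq\varrho_0\alpha'$. The map $\alpha\mapsto\one+M(\alpha)/\varrho$ contracts $[0,\infty)^3$ in the norm $\max_k|\alpha_k|/\alpha'_k$. Its fixed point satisfies $\alpha\geq\one$ and $M(\alpha)\leq\varrho\alpha$.

For each type, select the entry that attains the maximum in $\varphi(\alpha)$. This defines a nonnegative $3\times3$ matrix $\mathsf M$ with entries at most $C$, such that $\mathsf M\alpha=M(\alpha)$ and $\mathsf M\alpha'\leq\varrho_0\alpha'$. Its spectral radius is at most $\varrho_0$, so $|\det(\mathrm{Id}-\mathsf M/\varrho)|\geq(1-\varrho_0/\varrho)^3$. By Cramer's rule, $\alpha=(\mathrm{Id}-\mathsf M/\varrho)^{-1}\one$ is bounded uniformly in $(t,s)$.

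Claim (i) follows from $\alpha_3\int|\lambda_2|\ud m_2\leq M_3(\alpha)$. In (ii), the number $\bar w=\max_kw_k/\alpha_k$ satisfies $\bar w\leq\varrho\bar w+\tau$. For (iii), Lemma \ref{lem:Pi}(i) shows that the map $(x_1,x_2,y)\mapsto\langle\pi\rangle$ is a $\varrho$-contraction in the norm $\max_k|z_k|/\alpha_k$. Its iterates starting from $0$ are Borel, and so is their limit. The two estimates follow from (ii) and Lemma \ref{lem:Pi}(i).
\end{proof}

For $h=0$, part (iii) is the unique solvability of the system in \cite[Theorem 3]{LLY}, now under the condition $\Gamma<1$.

The following estimate will give both uniqueness and convergence. For a family of processes $f=(f^i)$, put $\|f\|_t^2=\sup_i\E\int_t^T|f^i_r|^2\ud r$. We abbreviate $V=(Z,U)$ and $|V|^2=|Z|^2+\sum_q\int|U^q|^2\ud\nu_q$.

\begin{lemma}\label{lem:Gron}
Let $(\psi^i,V^i)$ be square-integrable solutions of \eqref{eq:BSDE} with some drivers $F^i$, with $\psi^i_T=0$ and $\|\psi\|_0+\|V\|_0<\infty$. Suppose that, for constants $K>0$ and $\Upsilon\geq0$,
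$$
\|F\|_t^2\leq K\big(\|\psi\|_t^2+\|V\|_t^2+\Upsilon\big)\qquad(0\leq t\leq T).
$$
Then $\|\psi\|_0^2+\|V\|_0^2\leq C\Upsilon$, where $C$ depends only on $K$ and $T$.
\end{lemma}

\begin{proof}
By It\^o's formula,
$$
\E|\psi^i_t|^2+\E\int_t^T|V^i|^2\ud r=2\E\int_t^T\psi^iF^i\ud r\leq2K\|\psi\|_t^2+\frac1{2K}\|F\|_t^2.
$$
Take suprema and absorb $\frac12\|V\|_t^2$. Then $\|V\|_t^2$ and $\sup_i\E|\psi^i_t|^2$ are both at most $(4K+1)\|\psi\|_t^2+\Upsilon$. Gronwall's inequality for $\|\psi\|_t^2$ finishes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:MFG}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\Gamma<1$. For every $T>0$ there is exactly one bounded MFE. It has the form $\pi^*(t,S_t,\zeta)$ for a bounded Borel function $\pi^*$, which in case (a) does not depend on $s$.
\end{theorem}

\begin{proof}
\emph{Step 1: two scales.} Let $L\geq2$ be large enough that $L^5\leq e^L$. In this proof $C$ does not depend on $L$, while $C_L$ may. In cases (b) and (c), let $\mathcal K$ be the set of Borel functions $h(t,s,\zeta)$ such that
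$$
|h|\leq e^L\ \text{ on }\cZ_1,\qquad|h|\leq L^5\ \text{ on }\cZ_2.
$$
For $h\in\mathcal K$, let $\eta,u,v$ be the functions associated with $\pi[h]$ by \eqref{eq:agg}. Lemma \ref{lem:static}(iii) gives $|u|\leq Ce^L$. Lemma \ref{lem:Pi}(ii) then gives
$$
|\gamma\pi[h]|\leq1_{\cZ_2}|\lambda_2y|+CL.
$$
Integrating against $m_2$ and using Lemma \ref{lem:static}(i), we find $|y|\leq\varrho|y|+CL$. Thus $|\pi[h]|\leq CL$ for all types. In particular $|u|+|h|\leq CL^5$ on $\cZ_2$, and a second application of Lemma \ref{lem:Pi}(ii) gives $|y|\leq\varrho|y|+C\log L$. For some $C_0$ independent of $L$, we therefore have
\begin{equation}\label{eq:scales}
|\pi[h]|+|\eta|+|u|+1_{\cZ_2}|v/\gamma|\leq C_0L,\qquad|v|\leq C_0\log L.
\end{equation}
In case (a) we take $\mathcal K=\{0\}$, and \eqref{eq:scales} follows from Lemma \ref{lem:static}(iii). Put $A_L=A\cap[-C_0L,C_0L]$.

\emph{Step 2: the HJB equation.} Given $h\in\mathcal K$, define
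\begin{gather*}
c(\pi)=\delta(\eta-\mu\pi)+\frac{\delta^2}2\big[\sigma^2\pi^2+(u-\sigma^0\pi)^2\big]+\Lambda_1(-\delta\gamma_1\pi)+\Lambda_2\big(\delta(v-\gamma_2\pi)\big),\\
\mathcal G(\psi,\psi')=\min_{\pi\in A_L}\big\{c(\pi)\psi+\delta(u-\sigma^0\pi)\psi'\big\}.
\end{gather*}
The function $\mathcal G$ is Borel in all variables, $C_L$-Lipschitz in $(\psi,\psi')$, and zero at the origin. For $\varkappa\geq1$, let $|f|_\varkappa=\sup_{t,s,\zeta}e^{-\varkappa(T-t)}|f|$. By \eqref{eq:Bismut}, the function \eqref{eq:mild} satisfies
\begin{equation}\label{eq:smooth}
|\Psi-1|_\varkappa+|\nabla\Psi|_\varkappa\leq C\varkappa^{-1/2}|F|_\varkappa.
\end{equation}
Picard iteration with large $\varkappa$ therefore gives a unique solution $\Psi(t,s,\zeta)$ of \eqref{eq:mild} with $F=\mathcal G(\Psi,\partial_1\Psi)$ such that $\Psi$ and $\nabla\Psi$ are bounded and jointly Borel. Here $\partial_1=\partial/\partial s_1$. By Lemma \ref{lem:grad}, $\Psi>0$ and $\Psi+\Psi^{-1}+|\nabla\Psi|\leq C_L$. Set
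$$
\mathcal Th=\sigma^0\,\partial_1\Psi/\Psi.
$$

\emph{Step 3: $\mathcal T$ maps $\mathcal K$ into itself.} In case (a), $\Psi$ does not depend on $s$, so $\mathcal T0=0$. Consider cases (b) and (c). On $A_L$ we have $c(\pi)\geq\delta(\eta-\mu\pi)\geq-CL$. For an upper bound on $\mathcal G$ we test one position.

On $\cZ_2$ we take $\pi=v/\gamma$. It belongs to $A_L$; in case (c) this uses $y\leq0$ and $\lambda_2\geq0$. Both jump terms vanish at this position, so $c(v/\gamma)\leq CL^2$. On $\cZ_1$ we take $\pi=0$. The second bound in \eqref{eq:scales} gives $c(0)\leq CL^2+Ce^{\delta|v|}\leq CL^{C_1}$, where $C_1\geq2$ does not depend on $L$.

As $\Psi>0$, Lemma \ref{lem:grad} now applies with $D=CL^2$ on $\cZ_2$ and with $D=CL^{C_1}$ on $\cZ_1$. It yields
$$
|\mathcal Th|\leq CL^{2C_1}\ \text{ on }\cZ_1,\qquad|\mathcal Th|\leq CL^4\ \text{ on }\cZ_2.
$$
Fix $L$ so large that these bounds are at most $e^L$ and $L^5$, respectively.

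\emph{Step 4: contraction.} Take two elements of $\mathcal K$, and denote differences by $\Delta$. Lemma \ref{lem:static}(iii) and the bounds of Step 2 give
$$
|\Delta F|\leq C_L\big(|\Delta\Psi|+|\nabla\Delta\Psi|+\sup\nolimits_\zeta|\Delta h|\big),\qquad|\Delta\mathcal Th|\leq C_L\big(|\Delta\Psi|+|\nabla\Delta\Psi|\big).
$$
Applying \eqref{eq:smooth} to $\Delta F$, we obtain $|\Delta\mathcal Th|_\varkappa\leq C_L\varkappa^{-1/2}|\Delta h|_\varkappa$ for all large $\varkappa$. Since $\mathcal K$ is complete, $\mathcal T$ has a fixed point $h^*$. Let $\pi^*=\pi[h^*]$, and let $\Psi^*$ be the associated solution.

\emph{Step 5: verification.} The expression minimized in $\mathcal G(\Psi^*,\partial_1\Psi^*)$ is convex in $\pi$, with derivative $\delta\Psi^*g_0(\pi;u,v,h^*)$. Hence $\pi^*$, which lies in $A_L$, attains the minimum. By \eqref{eq:Ito}, $\Psi^*(t,S_t,\zeta)$ solves \eqref{eq:BSDE}--\eqref{eq:F} for the profile $\pi^*$. The $B$-component of $Z^*$ is $\nabla\Psi^*$, its other components vanish, and $U^*=0$. So the hedging term \eqref{eq:h} equals $h^*$. By Theorem \ref{thm:ver}, every type acts optimally.

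\emph{Step 6: uniqueness.} Let $\pi$ be any bounded MFE, with associated $(\Psi,V)$, $h$ and $z$. Now $\Delta$ denotes the difference from the starred quantities, and $C$ may depend on the bound of $\pi$. The suprema in $\|\cdot\|_t$ run over the types for which $\pi^\zeta$ is optimal. Since $Z^*$ is bounded and $U^*=0$, formulas \eqref{eq:F}--\eqref{eq:h} give
\begin{equation}\label{eq:diff}
|\Delta h|\leq C\big(|\Delta\Psi|+|\Delta V|\big),\qquad|\Delta F|\leq C\big(|\Delta\Psi|+|\Delta V|+|\Delta c|+|\Delta\beta|\big).
\end{equation}
The process $f=(|\Delta\pi|-\varphi([\Delta z]))^+$ is jointly measurable. By Theorem \ref{thm:ver} and Lemma \ref{lem:Pi}(i), $f\leq C|\Delta h|$. Because $S_t$ and $\Delta z_t$ are $\F^0_t$-measurable, \eqref{eq:agg} gives
$$
[\Delta z_t]\leq M([\Delta z_t])+C\one\int\E[f_t\mid\F^0_t]\,\ud(m_1+m_2).
$$
Lemma \ref{lem:static}(ii) and Jensen's inequality give $\|\Delta z\|_t\leq C\|\Delta h\|_t$, and hence $\|\Delta\pi\|_t\leq C\|\Delta h\|_t$. Also $\|\Delta c\|_t+\|\Delta\beta\|_t\leq C\|\Delta\pi\|_t$. By \eqref{eq:diff}, Lemma \ref{lem:Gron} applies to $(\Delta\Psi,\Delta V)$ with $\Upsilon=0$. Therefore $\Delta h=0$ and $\Delta\pi=0$.
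\end{proof}

\section{The Finite Game with $N_1+N_2$ Players}\label{sec:N}

Let $\bN=(N_1,N_2)$ and $n=\min(N_1,N_2)$. The types $\zeta_i$ in population $p$ are the first $N_p$ terms of an i.i.d.\ sequence with law $m_p$, and $m_p^{\bN}$ is their empirical measure. The types are drawn before the game and are known to the players. We write $\mathbf P$ and $\mathbf E$ for probability and expectation over the types.

\begin{assumption}\label{A3}
The functions $\lambda_1,\lambda_2,\sigma,\sigma^0,\gamma$ are continuous in $\zeta$, uniformly in $(t,s)$.
\end{assumption}

This is automatic when the type is the parameter vector, as in \cite{LLY}.

\subsection{The problem of one player}

The wealth $X^i$ of player $i$ follows \eqref{eq:X} with her own independent copy of $(W,\cN^1)$. Admissibility refers to the filtration generated by all the noises. Her benchmark is
$$
H^i=\sum_{i'}\epsilon_{ii'}X^{i'},\qquad\epsilon_{ii'}=\lambda_p(\zeta_i)/N_p\quad\text{if }\zeta_{i'}\in\cZ_p.
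$$

\begin{definition}
A \emph{bounded Nash equilibrium} is a family of bounded admissible strategies $(\pi^i)$ such that each $\pi^i$ maximizes $\E[-\frac1{\delta(\zeta_i)}e^{-\delta(\zeta_i)(X^i_T-H^i_T)}]$ over all admissible strategies, with the other processes $\pi^{i'}$ held fixed.
\end{definition}

This is Problem \ref{P2} with $\epsilon=\epsilon_{ii}$. The processes $z,u,v,\eta$ are given by \eqref{eq:agg}, with $m_p^{\bN}$ in place of $m_p$ and without conditional expectations. Let $\bar\epsilon=\max_i|\epsilon_{ii}|\leq C/n$. Define $M^{\bN}$ as $(1-\bar\epsilon)^{-1}$ times the map $M$ formed with the measures $m_p^{\bN}$.

\begin{lemma}\label{lem:event}
Let Assumption \ref{A3} hold, let $\Gamma<\varrho<1$, and put $\varrho'=(1+\varrho)/2$. There are $n_0,c_0>0$ and events $\Omega_{\bN}$ with $\mathbf P(\Omega_{\bN}^c)\leq Ce^{-c_0n}$ such that, on $\Omega_{\bN}$ and for $n\geq n_0$, we have $\bar\epsilon\leq\frac12$ and
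$$
M^{\bN}(\alpha(t,s))\leq\varrho'\alpha(t,s)\qquad\text{for all }(t,s).
$$
Almost surely, $\Omega_{\bN}$ occurs for all sufficiently large $n$.
\end{lemma}

\begin{proof}
The integrands defining $M(\alpha(t,s))$, indexed by $(t,s)$, are bounded and equicontinuous on $\cZ_1$ and $\cZ_2$. By the Arzel\`a--Ascoli theorem, they have finite $\tau$-nets in the supremum norm, with $\tau=(1-\varrho)/12$. Let $\Omega_{\bN}$ be the event that each function in these nets has empirical mean within $\tau$ of its mean. On this event
$$
M^{\bN}(\alpha)\leq(1-\bar\epsilon)^{-1}(\varrho+3\tau)\alpha,
$$
which is at most $\varrho'\alpha$ for large $n$. Hoeffding's inequality and the Borel--Cantelli lemma, applied to each population, give the other claims.
\end{proof}

Parts (i)--(iii) of Lemma \ref{lem:static} used only the weights $\alpha$ and Lemma \ref{lem:Pi}(i). On $\Omega_{\bN}$ they therefore hold with $m_p^{\bN},M^{\bN},\Pi_{\epsilon_{ii}},\varrho'$ in place of $m_p,M,\Pi_0,\varrho$. The constants depend neither on $\bN$ nor on the sample.

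\subsection{Existence and uniqueness of the Nash equilibrium}

\begin{theorem}\label{thm:Nash}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\Gamma<1$. There is $n_1$ such that, for $n\geq n_1$ and on $\Omega_{\bN}$, the game has exactly one bounded Nash equilibrium. It has the form $\pi^{\bN,i}(t,S_t)$, and the solutions of \eqref{eq:BSDE}--\eqref{eq:F} have the form $\Psi^{\bN,i}(t,S_t)$. The functions $\pi^{\bN,i}$, $\Psi^{\bN,i}$, $1/\Psi^{\bN,i}$ and $\nabla\Psi^{\bN,i}$ are bounded uniformly in $\bN$, $i$ and the sample.
\end{theorem}

\begin{proof}
We follow the proof of Theorem \ref{thm:MFG}, indexing by players instead of types. Step 1 is unchanged, by the remark above and because Lemma \ref{lem:Pi}(ii) holds for $|\epsilon|\leq\frac12$.

In Step 2, write $\bar\pi=\pi[h]$, and for player $i$ replace $c$ by
\begin{align*}
c^i(\pi)={}&\delta(\eta-\mu\pi)+\frac{\delta^2}2\big[\sigma^2(\pi-\epsilon_{ii}\bar\pi^i)^2+(u-\sigma^0\pi)^2\big]\\
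&+\Lambda_1\big(\delta\gamma_1(\epsilon_{ii}\bar\pi^i-\pi)\big)+\Lambda_2\big(\delta(v-\gamma_2\pi)\big)\\
&+\sum_{i'\neq i}\Big[\frac12\big(\delta\epsilon_{ii'}\sigma(\zeta_{i'})\bar\pi^{i'}\big)^2+\Lambda_1\big(\delta\epsilon_{ii'}\gamma_1(\zeta_{i'})\bar\pi^{i'}\big)\Big].
\end{align*}
Coefficients without an argument are evaluated at $\zeta_i$. We have $|\epsilon_{ii}|+\sum_{i'}\epsilon_{ii'}^2\leq C/n$, and $\Lambda_1(\theta)=O(\theta^2)$ on bounded sets. Hence
\begin{equation}\label{eq:ci}
|c^i-c|\leq C_L/n\quad\text{on }A_L.
\end{equation}
The estimates of Step 3 remain valid, with constants independent of $L$, as long as $|c^i-c|\leq1$. We first fix $L$ using those constants. We then choose $n_1\geq n_0$ so that the right side of \eqref{eq:ci} is at most $1$ for $n\geq n_1$. Step 4 applies because $c^i$ is Lipschitz in $\bar\pi$ on bounded sets. We obtain a fixed point with the stated uniform bounds.

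In Step 5, the function $\pi\mapsto c^i(\pi)\Psi+\delta(u-\sigma^0\pi)\partial_1\Psi$ is convex. Its derivative at $\bar\pi^i$ is $\delta\Psi g_{\epsilon_{ii}}(\bar\pi^i;u,v,h)$, so $\bar\pi^i$ minimizes it. Moreover, $c^i(\bar\pi^i)$ is exactly the coefficient $c$ of \eqref{eq:c} for player $i$. Theorem \ref{thm:ver} shows that $\bar\pi$ is a Nash equilibrium.

For any other bounded Nash equilibrium, \eqref{eq:diff} holds for each player. Theorem \ref{thm:ver} and Lemma \ref{lem:static}(iii) give $\max_i|\Delta\pi^i|\leq C\max_i|\Delta h^i|$. The coefficients $c$ and $\beta$ are Lipschitz in the profile on bounded sets. Thus Lemma \ref{lem:Gron} applies with $\Upsilon=0$, where $K$ may depend on $\bN$ and on the bound of the second equilibrium. The two equilibria coincide.
\end{proof}

\section{Convergence of the Finite Game to the MFG}\label{sec:rate}

On $\Omega_{\bN}$, we measure the distance between the equilibria of Theorems \ref{thm:MFG} and \ref{thm:Nash} by
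$$
\mathcal D_{\bN}=\max_i\E\int_0^T\big|\pi^{\bN,i}(t,S_t)-\pi^*(t,S_t,\zeta_i)\big|^2\ud t.
$$

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\Gamma<1$. Then $\mathcal D_{\bN}\to0$ almost surely as $n\to\infty$, and
$$
\mathbf E\big[1_{\Omega_{\bN}}\mathcal D_{\bN}\big]\leq C/n\qquad(n\geq n_1).
$$
The order $1/n$ cannot be improved in general.
\end{theorem}

\begin{proof}
Define the sampling error
$$
\mathsf e(t,s)=\sum_{p=1}^2\ \sum_{f\in\{\mu,\sigma^0,\gamma\}}\Big|\int f\pi^*\,\ud(m_p^{\bN}-m_p)\Big|,\qquad\Upsilon=n^{-2}+\E\int_0^T\mathsf e(t,S_t)^2\ud t.
$$
The function $\pi^*$ is bounded and does not depend on the sample. Hence $\mathbf E\,\mathsf e(t,s)^2\leq C/n$ and $\mathbf E\Upsilon\leq C/n$. By the strong law, Fubini's theorem and bounded convergence, $\Upsilon\to0$ almost surely. So it suffices to prove $\mathcal D_{\bN}\leq C\Upsilon$ on $\Omega_{\bN}$.

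Let $\Delta$ denote the difference between a quantity of player $i$ and the mean field quantity of type $\zeta_i$. Put $\tilde h^i=(g_{\epsilon_{ii}}-g_0)(\pi^*;u^*,v^*,h^*)$. Then $|\tilde h^i|\leq C/n$, and the variational inequality defining $\Pi$ gives
$$
\pi^*(\zeta_i)=\Pi_{\epsilon_{ii}}(u^*,v^*,h^*+\tilde h^i).
$$
By Lemma \ref{lem:Pi}(i),
$$
|\Delta\pi^i|\leq(1-\bar\epsilon)^{-1}\varphi([\Delta z])+C\big(|\Delta h^i|+n^{-1}\big).
$$
Averaging over the players, we get
$$
[\Delta z]\leq M^{\bN}([\Delta z])+C\one\Big(\sum_{p=1}^2\frac1{N_p}\sum_{i:\,\zeta_i\in\cZ_p}|\Delta h^i|+\mathsf e+n^{-1}\Big).
$$
Lemma \ref{lem:static}(ii) and Jensen's inequality now yield
\begin{equation}\label{eq:dpi}
\|\Delta\pi\|_t^2\leq C\big(\|\Delta h\|_t^2+\Upsilon\big).
\end{equation}
In both BSDEs only the $B$-component of $V$ is nonzero. By the uniform bounds of Theorem \ref{thm:Nash} and by \eqref{eq:ci},
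\begin{align*}
|\Delta h^i|&\leq C\big(|\Delta\Psi^i|+|\Delta V^i|\big),\\
|\Delta F^i|&\leq C\big(|\Delta\Psi^i|+|\Delta V^i|+|\Delta\pi^i|+|\Delta(\eta,u,v)^i|+n^{-1}\big).
\end{align*}
Also $\|\Delta(\eta,u,v)\|_t^2\leq C(\|\Delta\pi\|_t^2+\Upsilon)$. Thus Lemma \ref{lem:Gron} applies with $K$ independent of $\bN$. It gives $\|\Delta h\|_0^2\leq C\Upsilon$, and \eqref{eq:dpi} gives $\mathcal D_{\bN}\leq C\Upsilon$.

For the last claim, take case (a) with constant coefficients, $N_1=N_2=n$, and $\lambda_1=\lambda_2=0$ on $\cZ_2$. On $\cZ_1$, let $\gamma=\lambda_2=0$ and $\delta=\sigma=\sigma^0=\lambda_1=1$, and let $\mu$ have positive variance. Then $\Gamma=\frac12$, and the players of population 1 satisfy $(2-1/n)\pi^i=\mu(\zeta_i)+x_1$. Solving gives $\Delta\pi^i=\frac12\int\mu\,\ud(m_1^{\bN}-m_1)+O(1/n)$. Hence $n\,\mathbf E[1_{\Omega_{\bN}}\mathcal D_{\bN}]\to\frac14\operatorname{Var}\mu>0$.
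\end{proof}

\section{Discussion of the Threshold and the Role of Common Jumps}\label{sec:disc}

In this section we write $\bar\lambda=\sup_\zeta(|\lambda_1|+|\lambda_2|)$.

\subsection{The number of constant equilibria}

We call a bounded MFE \emph{constant} if it depends only on the type. The next theorem covers the model of \cite{LLY} with the signs used in its numerical study.

\begin{theorem}\label{thm:count}
Let Assumption \ref{A1} hold, let $A=\R$, and let the coefficients be independent of $(t,s)$. Suppose that $\mu>0$, $\sigma^0>0$, $\gamma\leq0$, $\lambda_1,\lambda_2\geq0$ and $\bar\lambda<1$. Suppose also that $\nu_1,\nu_2$ are concentrated on $(0,1]$, with $\nu_2\neq0$.
\begin{enumerate}[label=(\roman*)]
\item There is exactly one constant MFE with $x_2\geq0$. In it, every agent holds a long position.
\item If $\Gamma\leq1$, there is no other constant MFE.
\item If $\Gamma>1$, there is exactly one other constant MFE, and there is a continuum of bounded deterministic MFEs. At least two constant MFEs remain if a sufficiently small mass at $-1$ is added to each $\nu_p$.
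\end{enumerate}
\end{theorem}

\begin{proof}
For a bounded deterministic profile, $\Psi$ is deterministic and $h=0$. Put $w=(x_1,x_2,-y)$ and $u=\lambda_1w_1+\lambda_2w_2$. The best response $\pi(w)$ solves
\begin{equation}\label{eq:FOC}
\delta a\pi+|\gamma|\Lambda_p'\big(\delta(|\gamma|\pi-1_{\cZ_2}\lambda_2w_3)\big)-\delta\sigma^0u-\mu=0.
\end{equation}
By Theorem \ref{thm:ver}, constant MFEs correspond to the fixed points of
$$
R(w)=\Big(\int\sigma^0\pi(w)\,\ud m_1,\ \int\sigma^0\pi(w)\,\ud m_2,\ \int|\gamma|\pi(w)\,\ud m_2\Big).
$$

\emph{Step 1: properties of $R$.} Here $\Lambda_p'$ is nondecreasing, convex and bounded below. The left side of \eqref{eq:FOC} is therefore jointly convex in $(\pi,w)$, increasing in $\pi$ and nonincreasing in $w$. Hence $\pi(w)$ is concave and nondecreasing. Using Lemma \ref{lem:Pi}(i) for the last bound, we also have
\begin{equation}\label{eq:three}
\pi(0)>0,\qquad\pi(w)\leq\sigma^0u/a+C,\qquad|\pi(w)-\pi(w')|\leq\varphi([w-w']).
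\end{equation}
We claim that $\pi(-\tau\alpha)/\tau\to-\varphi(\alpha)$ as $\tau\to\infty$, for each $\alpha\geq0$. The lower bound follows from the third relation in \eqref{eq:three}. The second relation gives the upper bound for the first entry of $\varphi$. On $\cZ_2$, equation \eqref{eq:FOC} at $w=-\tau\alpha$ shows that the term $\Lambda_2'$ is $O(\tau)$. Since $\nu_2\neq0$, this gives $|\gamma|\pi+\tau\lambda_2\alpha_3\leq O(\log\tau)$, which is the upper bound for the second entry. By dominated convergence,
\begin{equation}\label{eq:rec}
R(-\tau\alpha)/\tau\to-M(\alpha).
\end{equation}

\emph{Step 2: reduction to one equation.} The function $R_1$ does not depend on $w_3$ and is $\bar\lambda$-Lipschitz in $w_1$. The function $R_3$ is $\bar\lambda$-Lipschitz in $w_3$. Given $w_2=x$, we can thus solve $w_1=R_1(w)$ and then $w_3=R_3(w)$ uniquely, by iteration from $0$. The resulting vector $w(x)$ is Lipschitz in $x$. Its coordinates are concave and nondecreasing, because the iterates are, and $w(0)\geq0$.

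Fixed points of $R$ correspond to zeros of $\Phi(x)-x$, where $\Phi(x)=R_2(w(x))$. This function is concave and positive at $0$. It therefore has at most one zero on each half-line.

For $x\geq0$, \eqref{eq:three} gives $w_1(x)\leq\bar\lambda\max(w_1(x),x)+C$. Hence $w_1(x)\leq x+C$ and $\Phi(x)\leq\bar\lambda x+C$, so a positive zero exists. At that zero $w\geq0$ and $\pi(w)\geq\pi(0)>0$. This proves (i).

By concavity, a negative zero exists if and only if $\chi:=\lim_{x\to-\infty}\Phi(x)/x>1$.

\emph{Step 3: $\chi>1$ if and only if $\Gamma>1$.} Let $\alpha^*=\lim_{x\to-\infty}w(x)/x$, so that $\alpha^*\geq0$ and $\alpha_2^*=1$. By \eqref{eq:rec} and the Lipschitz property of $R$,
$$
M(\alpha^*)=(\alpha_1^*,\chi,\alpha_3^*).
$$
Suppose that $\chi\leq1$. For small $\tau>0$, the positive vector $\alpha=\alpha^*+(\tau^2,0,\tau)$ satisfies
$$
M_1(\alpha)\leq\alpha_1^*+\bar\lambda\tau^2\leq\alpha_1,\qquad M_2(\alpha)\leq1+C\tau,\qquad M_3(\alpha)\leq\alpha_3^*+\bar\lambda\tau+C\tau^2\leq\alpha_3.
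$$
Letting $\tau\to0$ gives $\Gamma\leq1$.

Suppose that $\chi>1$. Choose $\tau\in(0,1)$ with $\tau^2\chi>1$, and put $\alpha=(\tau\alpha_1^*,1,\tau^2\alpha_3^*)$. Then
$$
M_1(\alpha)\geq\big(1-\bar\lambda(1-\tau)\big)\alpha_1^*,\qquad M_2(\alpha)\geq\tau^2\chi,\qquad M_3(\alpha)\geq\tau\big(1-\bar\lambda(1-\tau)\big)\alpha_3^*.
$$
Since $1-\bar\lambda(1-\tau)>\tau$, we have $M(\alpha)\geq\varrho\alpha$ for some $\varrho>1$. Any $\alpha'\in(0,\infty)^3$ can be scaled so that $\alpha'\geq\alpha$ with equality in some coordinate $k$. Then $M_k(\alpha')\geq M_k(\alpha)\geq\varrho\alpha'_k$, so $\Gamma\geq\varrho>1$. This proves (ii) and the count in (iii).

\emph{Step 4: the remaining claims.} Let $\Gamma>1$. Switching from one constant MFE to the other at any fixed time gives a deterministic profile that satisfies Theorem \ref{thm:ver}. This produces a continuum of MFEs.

Finally, add a mass $\tau$ at $-1$ to each $\nu_p$. The Lipschitz bounds of Lemma \ref{lem:Pi}(i) are unchanged, so the reduction of Step 2 produces a continuous function $\Phi^\tau$. As $\tau\to0$, the roots of \eqref{eq:FOC} converge, and $\Phi^\tau\to\Phi$ pointwise. The function $\Phi(x)-x$ is positive at $0$ and negative at some point on each side of $0$. These three signs persist for small $\tau$, which gives two zeros.
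\end{proof}

\subsection{Examples}

The following criterion bounds $\Gamma$ by the total competition weight.

\begin{proposition}\label{prop:crit}
Suppose that for each $(t,s)$ there is $\kappa>0$ such that $|\gamma\sigma^0|/a\leq\kappa$ on $\cZ_2$ and $\kappa\int|\sigma^0/\gamma|\,\ud m_2\leq1$. Then $\Gamma\leq\bar\lambda$. This holds in particular if, at each $(t,s)$, the ratio $|\sigma^0/\gamma|$ is the same for all types in population 2.
\end{proposition}

\begin{proof}
Take $\alpha=(1,1,\kappa)$. Then $|\sigma^0|\varphi(\alpha)\leq\bar\lambda$ on $\cZ_1$ and $\varphi(\alpha)\leq\bar\lambda\kappa/|\gamma|$ on $\cZ_2$. Hence $M(\alpha)\leq\bar\lambda\alpha$. For the last statement take $\kappa=|\gamma/\sigma^0|$, or $\kappa=1$ if $\sigma^0=0$.
\end{proof}

\emph{The parameters of \cite{LLY}.} There $\sigma$, $\sigma^0$ and $\gamma$ have means $0.11$, $0.11$ and $-0.04$. They are Gaussian with relative standard deviation $10\%$, truncated at three standard deviations, and we take them to be independent. Then
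$$
\frac{|\gamma\sigma^0|}a\leq\frac{|\gamma|}{2\sigma}\leq\frac{0.052}{0.154}<0.34.
$$
Write $|\gamma|=0.04(1+Y)$, where $Y$ is symmetric, $|Y|\leq0.3$ and $\mathbf EY^2\leq0.01$. Then
$$
\int\Big|\frac{\sigma^0}\gamma\Big|\ud m_2=2.75\,\mathbf E\frac1{1-Y^2}\leq2.75\Big(1+\frac{0.01}{0.91}\Big)<2.79.
$$
Since $0.34\times2.79<1$, Proposition \ref{prop:crit} applies, and Theorems \ref{thm:MFG}--\ref{thm:rate} hold whenever $\bar\lambda<1$. By comparison, the bound on $\|\lambda\|_\infty$ displayed in the proof of \cite[Theorem 3]{LLY} is
\begin{equation}\label{eq:LLY}
\Big(6\operatorname*{ess\,sup}_{\cZ_2}\ \min\Big\{\sqrt{1+(\sigma^0/\gamma)^2},\sqrt{1+(\gamma/\sigma^0)^2}\Big\}\Big)^{-1},
\end{equation}
which never exceeds $1/6$.

\medskip
\emph{Two equilibria with weak competition.} In the setting of Theorem \ref{thm:count}, let $\lambda_1=\lambda_2=0$ and $\gamma=-1$ on $\cZ_1$. On $\cZ_2$, let $\lambda_1=0$, $\lambda_2=0.1$ and $\sigma=\sigma^0$, and let $\sigma^0/|\gamma|$ equal $30$ or $1/30$ with equal probability. For $\alpha=(0,1,2^{-1/2})$ we have $M_2(\alpha)\geq3/(2\sqrt2)$ and $M_3(\alpha)\geq3/4$. The comparison in Step 3 gives $\Gamma\geq3/(2\sqrt2)>1$, so there are exactly two constant MFEs. The reason is that one group matches the benchmark's jump exposure and thereby takes a large Brownian exposure, while the other group does the reverse.

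Scaling $\lambda_2$ down makes $\Gamma$ exceed $1$ by as little as we please. Since $\Gamma$ does not depend on $\nu_1,\nu_2$, Theorem \ref{thm:count}(iii) shows that the threshold in Theorem \ref{thm:MFG} cannot be raised in case (a) or case (b). We do not claim sharpness in case (c).

In this example \eqref{eq:LLY} exceeds $0.16$, so that constant, as printed, does not guarantee uniqueness. It does so when the minimum is replaced by a maximum: taking $\alpha=\one$ in \eqref{eq:Gamma} then gives $\Gamma<1/3$.

\begin{thebibliography}{99}
\bibitem{ATW} M. Arnaudon, A. Thalmaier and F.-Y. Wang. Gradient estimates and Harnack inequalities on non-compact Riemannian manifolds. \emph{Stochastic Process. Appl.} 119, 2009.
\bibitem{BS} P. Bank and G. Sedrakjan. How much should we care about what others know? Jump signals in optimal investment under relative performance concerns. arXiv:2503.16039.
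\bibitem{BH} D. Becherer and S. Hesse. Common noise by random measures: constructing mean-field equilibria for competitive investment and hedging. arXiv:2408.01175.
\bibitem{BWY} L. Bo, S. Wang and X. Yu. Mean field game of optimal relative investment with jump risk. \emph{Sci. China Math.} 67:1159--1188, 2024.
\bibitem{six} F. Delbaen, P. Grandits, T. Rheinl\"ander, D. Samperi, M. Schweizer and C. Stricker. Exponential hedging and entropic penalties. \emph{Math. Finance} 12, 2002.
\bibitem{EL} K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 1994.
\bibitem{ET} G.-E. Espinosa and N. Touzi. Optimal investment under relative performance concerns. \emph{Math. Finance} 25, 2015.
\bibitem{FHT} S. Fan, Y. Hu and S. Tang. Multi-dimensional non-Markovian backward stochastic differential equations of interactively quadratic generators. arXiv:2410.08748.
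\bibitem{FdR} C. Frei and G. dos Reis. A financial market with interacting investors: does an equilibrium exist? \emph{Math. Financ. Econ.} 4, 2011.
\bibitem{FSZ} G. Fu, X. Su and C. Zhou. Mean field exponential utility game: a probabilistic approach. arXiv:2006.07684.
\bibitem{FZ} G. Fu and C. Zhou. Mean field portfolio games. \emph{Finance Stoch.} 27, 2023.
\bibitem{HSZ} U. Horst, E. Schmidek and H. Zhang. Multidimensional quadratic BSDEs with weak interactions and their applications in mean-field games of controls. arXiv:2606.27640.
\bibitem{HZ} R. Hu and T. Zariphopoulou. $N$-player and mean-field games in It\^o-diffusion markets with competitive or homophilous interaction. arXiv:2106.00581.
\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.
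\bibitem{JLS} W. Jiang, J. Li and Y. Shen. Mean-field BSDEs with jumps under quadratic-exponential growth. arXiv:2611.13051.
\bibitem{JLWZ} Y. Jiang, F. Li, Y. Wei and Z. Zheng. Mean field and $N$-agent games for optimal relative consumption-investment with jump risk and common noise. arXiv:2607.20845.
\bibitem{Kr} M. A. Krasnosel'skii. \emph{Positive Solutions of Operator Equations}. Noordhoff, 1964.
\bibitem{LZ} D. Lacker and T. Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance} 29, 2019.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{LLY} Y. Li, Z. Liang and X. Yu. Mean-field game of relative performance portfolio for two populations with Poisson common noise. arXiv:2511.15176, version of November 2025.
\bibitem{TL} S. Tang and X. Li. Necessary conditions for optimal control of stochastic systems with random jumps. \emph{SIAM J. Control Optim.} 32, 1994.
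\bibitem{XZ} H. Xing and G. \v Zitkovi\'c. A class of globally solvable Markovian quadratic BSDE systems and applications. \emph{Ann. Probab.} 46, 2018.
\end{thebibliography}

\end{document}
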